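# Universally Consistent Structure Learning for Hawkesian Graphical Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hawkesian graphical event model (HGEM) uses a directed graph to record which types of events excite which others. For exponential kernels, Yu et al. (2020) showed that BIC prefers the true graph to each of its subgraphs and supergraphs with probability tending to one. Later recovery guarantees still restrict the shape, smoothness or memory of the kernels. We remove these restrictions. We construct one penalized score whose minimizer over all directed graphs is almost surely correct for all large observation times $T$, for every subcritical linear Hawkes process with positive base intensities. The kernels are arbitrary nonnegative integrable functions, and the stream may have an infinite unobserved past. The error probability can be made smaller than any prescribed rate $e^{-o(T)}$, and no estimator attains an exponential rate for every model. The main step is a rigidity theorem, proved with third-order cumulants, which says that weak excitation at very long lags cannot imitate an edge. We also show that a new score is needed, since the exponential-kernel BIC is inconsistent already for a single Gaussian kernel.

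**Keywords:** Cumulants; Granger causality; Graphical event models; Hawkes processes; Long memory; Strong consistency

## 1. Introduction

Records of system failures, trades and neuronal spikes all take the form of labeled events on a timeline. An analyst usually wants to know which labels influence which others, and rarely knows how that influence is spread over time. It may be immediate, sharply delayed, or longer-lasting than the record itself. This leads to the question: *can the dependence graph be learned from one event stream when nothing is known about the time profile of the dependencies?*

Graphical event models (Didelez, 2008) express such dependencies through conditional intensities. In the HGEMs of Yu et al. (2020), the intensities are those of a linear Hawkes process (Hawkes, 1971). Their main result, Theorem 4, assumes exponential kernels and a compact parameter space. It states that the true graph has a smaller BIC score than any graph nested with it, with probability tending to one. Their algorithm applies the same score to data with other kernels, for which no guarantee is given.

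Subsequent work has widened the theory in several directions. Cai et al. (2024) prove selection consistency for smooth kernels of bounded support. Sulem et al. (2024) prove posterior consistency for the graph, for kernels of known bounded support and under conditions on the prior. Linkerhägner et al. (2026) show that an observation time logarithmic in the number of labels is necessary and sufficient for sparse, weak exponential interactions with known decay. Mossel and Sridhar (2026) recover the undirected graph of non-stationary networks with smooth decreasing kernels. Each of these results relies on kernel regularity.

In this work we answer the question affirmatively for any fixed number of labels. Compared with the theorem of Yu et al. (2020), our Theorem 4 allows arbitrary integrable kernels, needs no bounds on the parameters, compares all graphs, holds almost surely, and gives an error bound that is best possible in the sense of Proposition 5. To our knowledge, it was not previously known whether any consistent graph estimator exists for all stationary linear Hawkes processes. Our score differs from the exponential-kernel BIC, which Proposition 6 shows to be inconsistent in this generality.

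The main obstacle is the unobserved past. Events before time zero act as hidden common causes, and their influence can fade arbitrarily slowly. Hidden causes can reproduce the covariances of a true edge exactly, as observed by Hawkes (1971) and developed by Jung and Lee (2026). We prove that the hidden causes generated by a small kernel tail cannot reproduce the full law.

Several of our tools come from earlier work. Splitting hypotheses into countably many separated pieces is the method of Dembo and Peres (1994), developed for ergodic processes by Nobel (2006). Andrews (1999) combined moment-matching criteria with BIC-type penalties. Achab et al. (2018) used integrated third cumulants to learn Hawkes networks. Jung and Lee (2026) computed these cumulants for processes with a random baseline, and obtained generic local identification for two and three labels. Our rigidity theorem concerns baselines generated by the process's own distant past, and it holds at every parameter value in every dimension.

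Section 2 defines the model. Section 3 presents the score and its guarantees. Section 4 gives two examples in which simpler approaches fail, and Section 5 concludes. Proofs are in Appendix A.

## 2. HGEMs with Arbitrary Kernels

### 2.1 Problem Setup

Let $\mathcal E=\{1,\dots,M\}$ be the set of labels. An event stream is a point process $N=(N_e)_{e\in\mathcal E}$ on $\mathcal E\times\mathbb R$, with history $\mathcal F_t$ up to time $t$. Only the events in $(0,T]$ are observed. For a function $g=(g_e)$ on $\mathcal E\times\mathbb R$, write
$$N(g)=\sum_e\int g_e\,dN_e,\qquad \|g\|_1=\sum_e\int|g_e(s)|\,ds.$$

### 2.2 Model Description

A model is a triple $\theta=(\gamma,\varphi,\sigma)$ with a starting time $\sigma\in[-\infty,0]$. There are no events before $\sigma$. For $t>\sigma$, the conditional intensity of label $e$ is
$$\lambda_e(t)=\gamma_e+\sum_{k\in\mathcal E}\int_{(\sigma,t)}\varphi_{ek}(t-s)\,dN_k(s).\tag{1}$$
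Thus $\sigma=0$ gives a stream with empty initial history, and $\sigma=-\infty$ gives the stationary stream. All three components of $\theta$ are unknown. Every model in this paper satisfies the following condition, which is our only assumption.

**Assumption 1 (Subcriticality)** *Each $\gamma_e$ is positive, each $\varphi_{ek}$ is a nonnegative integrable function on $(0,\infty)$, and the matrix $\Phi=(\int\varphi_{ek})$ has spectral radius less than one.*

For positive $\gamma$, the spectral condition is necessary for a stationary stream with finite mean rates. We put $R=(I-\Phi)^{-1}$.

We use the cluster construction of Hawkes and Oakes (1974). Immigrants of label $k$ arrive on $(\sigma,\infty)$ as a Poisson process of rate $\gamma_k$. Each event of label $k$ at time $s$ independently has children of label $e$ according to a Poisson process of rate $\varphi_{ek}(\cdot-s)$. An immigrant and its descendants form a *cluster*, and $N$ is the union of all clusters.

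### 2.3 Relationship to Granger Causality

The graph $\mathcal G(\theta)$ has the edge $k\to e$ when $\Phi_{ek}>0$. Self-loops and cycles are allowed. Eichler et al. (2017) showed that, in a stationary Hawkes process, $k$ fails to Granger-cause $e$ exactly when $\varphi_{ek}$ vanishes. Learning $\mathcal G(\theta)$ therefore means learning the Granger causality graph. We write $\theta^\star$ for the true model and $\mathcal G^\star$ for its graph.

## 3. Learning HGEMs

### 3.1 Overview

Our score, like BIC, adds a complexity penalty to a measure of fit. Both parts have to change, because over arbitrary kernels the likelihood is unbounded and there is no finite parameter count.

*Fit.* List as $f_1,f_2,\dots$ the nonnegative, continuous, compactly supported, piecewise linear functions on $\mathcal E\times\mathbb R$ with rational breakpoints and rational values at them. By inserting zero functions, arrange that $f_j\le j$ and that $f_j$ vanishes at times outside $(-j,j)$. This list is $L^1$-dense in the nonnegative integrable functions. For $T\ge4$, let $q=\lfloor T/4\rfloor$ and
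$$Y_j(t)=e^{-N(f_j(\cdot-t))},\qquad \bar Y_{ij}=\frac1q\sum_{t=iq+1}^{(i+1)q}Y_j(t)\quad(i=1,2;\ j\le q).$$
The vector $\bar Y$ depends only on observed events. Define
$$y_T(\theta)=E_\theta\bar Y,\qquad \|y\|^2=\sum_{j\le q}2^{-j}(y_{1j}^2+y_{2j}^2).$$

*Complexity.* Let $n(\theta)$ be the smallest positive integer $n$ such that
$$\min_e\gamma_e\ge\frac1n,\qquad \sum_e\gamma_e\le n,\qquad \sum_{e,k}R_{ek}\le n,\qquad \Phi_{ek}\ge\frac1n\ \text{ on every edge}.\tag{2}$$
Let $A(\theta)$ be the smallest positive integer $A$ such that
$$\sum_{e,k}\int_A^\infty\varphi_{ek}\le\varepsilon_{n(\theta)},\qquad\text{where }\ \varepsilon_n=\frac1{200\,n^{11}}.\tag{3}$$
The *order* of $\theta$ is $\operatorname{ord}(\theta)=n(\theta)+A(\theta)$. It is finite for every model. Bounding the order does not control how fast the tail in (3) decays, since that mass may lie at arbitrarily long lags.

### 3.2 Parameter Learning

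For a graph $\mathcal G$, let $\Theta_T(\mathcal G)$ consist of the models with graph $\mathcal G$ in which each nonzero kernel is a sum of $q$ Gaussian kernels $\alpha\exp(-\frac12w^2(z-\mu)^2)$, $z>0$. This family is finite-dimensional. The first two results show that the true model fits the data well and that a member of $\Theta_T(\mathcal G^\star)$ fits nearly as well.

**Lemma 1 (Concentration)** *There is $c=c(\theta^\star)>0$ such that $E\exp\big(c\,q\|\bar Y-y_T(\theta^\star)\|^2\big)\le2$ for all $T\ge4$.*

**Lemma 2 (Approximation)** *There is $C=C(\theta^\star)$ such that, for every $T\ge4$, some $\theta_T\in\Theta_T(\mathcal G^\star)$ satisfies $\operatorname{ord}(\theta_T)\le C$ and $q\|y_T(\theta_T)-y_T(\theta^\star)\|^2\le C$.*

Conversely, models of bounded order can approach a stationary stream only if their graphs and kernels do so too.

**Theorem 3 (Rigidity)** *Let $\theta=(\gamma,\varphi,-\infty)$, and let $\theta_m=(\gamma^m,\varphi^m,\sigma_m)$ be models of bounded order with $\sigma_m\to-\infty$. Suppose that $E_{\theta_m}e^{-N(f_j)}\to E_\theta e^{-N(f_j)}$ for every $j$. Then $\mathcal G(\theta_m)=\mathcal G(\theta)$ for all large $m$, and $\int_0^x\varphi^m_{ek}\to\int_0^x\varphi_{ek}$ for all $e,k$ and all finite $x>0$.*

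The idea is as follows. Kernel mass that escapes to infinite lag turns into a random baseline. By (3), this baseline has a small mean and is a sum of small independent contributions, which constrains its first three cumulants. Equality with a Hawkes law determines the same cumulants exactly. We show that the two requirements are compatible only if the baseline has zero variance.

### 3.3 Structure Learning

Fix a penalty weight with $\log T\le a_T=o(T)$. The BIC weight $a_T=\log T$ is one choice. Define
$$S_T(\mathcal G)=\inf_{\theta\in\Theta_T(\mathcal G)}\Big\{q\,\|\bar Y-y_T(\theta)\|^2+\operatorname{ord}(\theta)\,a_T\Big\}.\tag{4}$$
This is an upper semicontinuous function of $\bar Y$, so it is measurable.

> **Algorithm 1** Learning HGEMs with arbitrary kernels
>
> **Step 1:** Compute $\bar Y$ from the events in $(0,T]$.
>
> **Step 2:** Let $\widehat{\mathcal G}_T$ minimize $S_T$ over all directed graphs on $\mathcal E$, breaking ties in a fixed order.
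>
> **Return:** $\widehat{\mathcal G}_T$ and the kernels $\widehat\varphi^{\,T}$ of a model that attains $S_T(\widehat{\mathcal G}_T)$ to within 1.

**Theorem 4 (Universal strong consistency)** *For every $\theta^\star$ satisfying Assumption 1, the following hold.*

*(i) Almost surely,*
$$\limsup_{T\to\infty}\frac{S_T(\mathcal G^\star)}{a_T}<\infty\qquad\text{and}\qquad\lim_{T\to\infty}\frac{S_T(\mathcal G)}{a_T}=\infty\quad\text{for every }\mathcal G\ne\mathcal G^\star.$$
*In particular, $\widehat{\mathcal G}_T=\mathcal G^\star$ for all large $T$.*

*(ii) For every $K>0$, $P(\widehat{\mathcal G}_T\neq\mathcal G^\star)\le e^{-Ka_T}$ for all large $T$.*

*(iii) Almost surely, $\int_0^x\widehat\varphi^{\,T}_{ek}\to\int_0^x\varphi^\star_{ek}$ for all $e,k$ and all finite $x>0$.*

With $a_T=\log T$, the error probability decays faster than every power of $T$. Larger weights give any prescribed subexponential rate. Nothing faster is possible, by the change-of-measure argument familiar from order estimation (Chambaz, 2006).

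**Proposition 5 (No exponential rate)** *Let $\widetilde{\mathcal G}_T$ be any estimator that is consistent in probability for all models with $\sigma=0$. For every such model whose graph lacks at least one possible edge, $T^{-1}\log P(\widetilde{\mathcal G}_T\ne\mathcal G^\star)\to0$.*

**Remark** *The time from which Theorem 4 applies must depend on $\theta^\star$, even when all edges are strong. If $\sigma=0$, a kernel supported beyond lag $T$ has no effect on the data.*

## 4. Analytical Examples

### 4.1 The Exponential-Kernel BIC

Let $BIC^E_T$ be the score of Yu et al. (2020). It equals $-2$ times the log-likelihood, maximized over base intensities and kernels $\alpha_{ek}e^{-\beta_{ek}z}$, plus $\log T$ times the number of parameters. Take the parameter ranges $\gamma_e,\beta_{ek}\in[1/K,K]$ and $\alpha_{ek}\in[0,K]$, for any fixed $K\ge2$.

**Proposition 6 (Inconsistency for a Gaussian kernel)** *Consider the stationary model with $\gamma=(1,1)$ and the single edge $1\to2$, where $\varphi_{21}(z)=\frac14e^{-(z-\mu)^2/2}$. Let $\mathcal G'$ be $\mathcal G^\star$ with the loop $2\to2$ added. If $\mu$ is large enough, then almost surely*
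$$\liminf_{T\to\infty}T^{-1}\big(BIC_T^E(\mathcal G^\star)-BIC_T^E(\mathcal G')\big)>0.$$

The gap is linear in $T$, so no penalty of size $o(T)$ repairs this score.

### 4.2 Second-Order Statistics

Theorem 3 becomes false if only means and covariances are matched. The following example adapts the spectral equivalence of Hawkes (1971). Let label 1 be Poisson of rate one, fix a small $a>0$, and for $z>0$ put
$$\psi(z)=\tfrac14e^{-z/2},\qquad h(z)=\sqrt{\tfrac32(2a-a^2)}\;e^{-(1-a)z}.$$
Let $\theta$ be stationary with $\gamma_2=1-a$, $\varphi_{22}(z)=ae^{-z}$ and $\varphi_{21}=\psi-\varphi_{22}*\psi\ge0$. Label 2 then has mean rate $3/2$, spectrum $3/2+|\hat\psi|^2+|\hat h|^2$, and cross-spectrum $\hat\psi$ with label 1.

Let $\theta_m$ be stationary with no self-loop, with $\gamma_2=1-\int h$ and $\varphi_{21}=\psi+h(\cdot-m)$. For small $a$ these models have bounded order. They have the same mean rates as $\theta$, and their covariance densities converge locally to those of $\theta$. Yet none of them contains the loop $2\to2$.

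## 5. Conclusion and Future Work

We have shown that subcriticality and positive base intensities suffice to learn the graph of a linear Hawkes process from one stream. No information about the kernels or the unobserved past is needed, and the attainable error rates include every subexponential rate but no exponential one.

The result is statistical. The score (4) is not convex and does not decompose over labels, and we do not claim that it can be minimized efficiently. It remains open whether a practical nodewise search has the same guarantee. Extensions to inhibition and to a growing number of labels are also open.

## Appendix A. Proofs

### A.1 Cluster Estimates

Let $\Gamma_{k,s}$ be a cluster with root label $k$, translated so that its root is at time $s$. Let $W$ be its size and $\Gamma_{k,s}(g)$ the sum of $g$ over its events. Integrating over the position of each event gives
$$\int_\sigma^\infty\Gamma_{k,s}(|g|)\,ds\le W\,\|g1_{(\sigma,\infty)}\|_1.\tag{5}$$
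Define
$$\mathcal L(g)=\sum_k\gamma_k\int_\sigma^\infty E\big[e^{\Gamma_{k,s}(g)}-1\big]\,ds.\tag{6}$$
By Campbell's formula, $\mathcal L(g)=\log Ee^{N(g)}$ for real $g$ whenever (6) converges absolutely.

**Lemma 7** *Suppose $\sum\gamma_e\le n$ and $\sum R_{ek}\le n$, and let $r=1/(2n^2)$. For every root label,*
$$Ee^{rW}\le1+2rn,\qquad EW\le n,\qquad EW^2\le8n^3,\qquad EW^3\le48n^5.$$
*Moreover $EN(|g|)\le n^2\|g\|_1$. For complex integrable $g,g'$ bounded by $r/2$, we have $|\mathcal L(g)-\mathcal L(g')|\le C_n\|g-g'\|_1$, where $C_n$ depends only on $n$.*

**Proof** The vector of mean cluster sizes is $v=R^\top\mathbf 1=\mathbf 1+\Phi^\top v$, and $v_k\le n$. We show by induction on the number of generations retained that $Ee^{rW}\le1+2rv_k$ for root label $k$. Adding one generation gives the bound
$$\exp\big(r+2r(\Phi^\top v)_k\big)=\exp(2rv_k-r)\le1+2rv_k,$$
because $\log(1+2rv_k)\ge2rv_k-2r^2v_k^2\ge2rv_k-r$. Monotone convergence completes this step. The moment bounds follow from $r^pEW^p/p!\le2rn$. The last two claims follow from (5) and $|e^{\Gamma(g)}-e^{\Gamma(g')}|\le e^{rW/2}\Gamma(|g-g'|)$. ■

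### A.2 Proof of Lemma 1

**Proof** We use a standard martingale bound for Poisson functionals (compare Wu, 2000). Fix $i$ and $j$, let $I$ be the set of $q$ times in $\bar Y_{ij}$, and put $U=\sum_{t\in I}(Y_j(t)-EY_j(t))$.

Construct the stationary stream, and obtain $N$ by keeping the clusters rooted after $\sigma$. For $l\in\mathbb Z$, let $N^l$ be the union of the stationary clusters rooted in $(l,l+1]$. Let $V_l$ be its size, and put $X_l=\sum_{t\in I}N^l(f_j(\cdot-t))$. The $N^l$ are independent and equal in law up to translation. By Lemma 7, $V_0$ has an exponential moment.

The integer translates of $f_j$ sum to at most $3j^2$. Hence $X_l\le3j^2V_l$, and for any function $F\ge0$,
$$\sum_lE[X_lF(V_l)]\le3j^2q\,E[V_0F(V_0)].\tag{7}$$

Reveal the $N^l$ in increasing order. Deleting $N^l$ raises $\sum_tY_j(t)$ by an amount in $[0,X_l]$ and makes this sum independent of $N^l$. So, up to sign, the $l$-th martingale difference of $U$ is a conditionally centered variable $\Delta\in[0,X_l]$. Conditionally on the earlier blocks,
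$$\log Ee^{u(\Delta-E\Delta)}\le E[e^{u\Delta}-1-u\Delta]\le\tfrac12u^2E[X_l^2e^{|u|X_l}].$$
The right side is deterministic. The martingale is bounded and its initial σ-field is trivial, so we may sum over $l\in\mathbb Z$. By (7),
$$\log Ee^{uU}\le C_1j^4q\,u^2\qquad\text{for }|u|\le c_1/j^2.$$

For $0<x\le q$, take $u=\pm c_2x/(j^4q)$ with $c_2$ small. This gives $P(|U|>x)\le2\exp(-c_3x^2/(j^4q))$. The same bound holds for $x>q$, since $|U|\le q$. Thus $E\exp(c_4U^2/(j^4q))\le2$, with $c_4$ depending only on $\theta^\star$.

Finally, $q\|\bar Y-y_T(\theta^\star)\|^2$ is the sum of the variables $U^2/(j^4q)$ with the summable weights $2^{-j}j^4$. Jensen's inequality finishes the proof. ■

### A.3 Proof of Lemma 2

**Proof** We use Maurey's sampling idea (Pisier, 1981). Let $n=n(\theta^\star)$, and choose an integer $A_0$ with $\sum\int_{A_0}^\infty\varphi^\star_{ek}\le\varepsilon_n/8$. For each edge, draw $q$ independent delays from the density $\varphi^\star_{ek}/\Phi^\star_{ek}$, and call the whole collection $\xi$. Let $\theta_\xi$ be the cluster process with the same $\gamma,\Phi,\sigma$ as $\theta^\star$, in which each child picks its delay uniformly from the $q$ draws for its edge.

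Fix $j$, $t$ and a root label $k$, and set
$$F(\Gamma)=\int_\sigma^\infty\big(1-e^{-\Gamma_{k,s}(f_j(\cdot-t))}\big)ds.$$
By (5), $0\le F\le2Mj^2W$. Let $F_k$ be its mean under $\theta^\star$, and $F_k(\xi)$ its mean under $\theta_\xi$. For two clusters $\Gamma',\Gamma''$ that are independent given $\xi$,
$$E(F_k(\xi)-F_k)^2=E\big[(F(\Gamma')-F_k)(F(\Gamma'')-F_k)\big].$$
Given the two family trees, the probability that some draw is used twice is at most $(W'+W'')^2/q$. Replacing every repeated use by a fresh draw produces two independent clusters of $\theta^\star$, for which the right side is zero. Therefore
$$E(F_k(\xi)-F_k)^2\le\frac{8M^2j^4}{q}\,E\big[(W'+n)(W''+n)(W'+W'')^2\big]\le\frac{C_2j^4}q.$$

By (6), $E_{\theta^\star}Y_j(t)=\exp(-\sum_k\gamma_kF_k)$, and the same formula with $F_k(\xi)$ holds for $\theta_\xi$. Averaging over $t$ and summing over $j$ gives $E\,q\|y_T(\theta_\xi)-y_T(\theta^\star)\|^2\le C_3$. By Markov's inequality, there is a $\xi$ for which this quantity is at most $4C_3$ and the total kernel mass beyond $A_0$ is at most $\varepsilon_n/2$.

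Now replace each atom by a Gaussian kernel with the same center and the same mass on $(0,\infty)$. The function $F$ is continuous in the delays and dominated by a multiple of $W$. So $y_T$ converges to $y_T(\theta_\xi)$ as the widths shrink. For small widths, the mass beyond $A_0+1$ is at most $\varepsilon_n$. Since $\gamma$ and $\Phi$ are unchanged, the order is at most $n+A_0+1$. ■

### A.4 Proof of Theorem 3

**Proof** It suffices to prove the conclusions along a further subsequence of any given subsequence. We may therefore assume that:

- $\mathcal G(\theta_m)=\mathcal G$, $n(\theta_m)=n$ and $A(\theta_m)=A$ are constant;
- $\gamma^m\to\gamma^\infty$;
- $\varphi^m$ converges vaguely on $[0,\infty)$ to a matrix $\psi$ of finite measures.

Write $\varepsilon=\varepsilon_n$, and let $\Psi$ be the matrix of total masses of $\psi$. By (2) and (3),
$$\Psi_{ek}\ge\frac1{2n}\ \text{ on the edges of }\mathcal G,\qquad \Psi_{ek}=0\ \text{ otherwise}.\tag{8}$$
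So it is enough to prove that $\psi=\varphi$. Below, $E,\mathcal L,\Phi,R$ refer to $\theta$, while $E_m,\mathcal L_m$ refer to $\theta_m$.

For a matrix $\nu$ of measures, define
$$(\nu^\dagger g)_k(s)=\sum_e\int g_e(s+u)\,\nu_{ek}(du).$$
Choose $u_m\to\infty$ so slowly that $\psi^m=\varphi^m1_{[0,u_m]}$ converges weakly to $\psi$, total masses included. Put $h^m=\varphi^m-\psi^m$. For large $m$, the entries of $h^m$ have total mass at most $\varepsilon$. By Scheffé's lemma, $\psi^{m\dagger}g\to\psi^\dagger g$ in $L^1$ for every bounded integrable $g\ge0$ with finitely many discontinuities.

**Step 1: Convergence of functionals.** The bound $E_mN(|g|)\le n^2\|g\|_1$ extends the hypothesis from the $f_j$ to all nonnegative integrable functions. Hence any finite family of variables $N(g)$, with $g$ integrable, converges jointly in law. By Lemma 7, if $g^m\to g$ in $L^1$ and the $g^m$ are uniformly bounded, then $N(g^m)$ also converges, jointly with any such family and with all moments. If the uniform bound is small enough, then $\mathcal L_m(g^m)\to\mathcal L(g)$. In particular, the mean rates $\Lambda=R\gamma$ of $\theta$ satisfy
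$$1/n\le\Lambda_e\le n^2.\tag{9}$$

Next we show that $\psi$ has no atom at zero. Let $X$ count all events in $(0,2\delta]$. Counting immigrants in $(0,\delta]$ together with their children gives
$$E_m[X(X-1)]\ge\frac\delta n\sum_{e,k}\int_0^\delta\varphi^m_{ek}.$$
Hence $\sum\psi_{ek}(\{0\})\le n\,E[X(X-1)]/\delta$. When $1/(2\delta)$ is an integer, $E[X(X-1)]/(2\delta)$ is the expected number of ordered pairs of distinct events in $(0,1]$ that share a cell of length $2\delta$. This tends to zero by dominated convergence, because $\theta$ has no simultaneous events.

**Step 2: Positivity.** Let $\rho=\sum_{l\ge0}\varphi^{*l}$, where $\varphi^{*0}=I\delta_0$. Put $\eta=(\varphi-\psi)*\rho$. Its matrix of total masses is
$$B=(\Phi-\Psi)R.$$
We claim that $\eta\ge0$.

Let $g\ge0$ be continuous with compact support in $\mathcal E\times(0,\infty)$. Let $H\ge0$ be a bounded function of finitely many event counts in bounded subsets of $\mathcal E\times(-\infty,0]$. By (1),
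$$E_m[HN(g)]\ge E_m[HN(\psi^{m\dagger}g)].$$
Passing to the limit gives $E[N(\zeta)\mid\mathcal F_0]\ge0$ almost surely, where $\zeta=g-\psi^\dagger g$.

Under $\theta$ and given $\mathcal F_0$, the later events form independent clusters. Their roots are the later immigrants and the later children of past events. Since $E\Gamma_{k,s}(\zeta)=(\rho^\dagger\zeta)_k(s)$,
$$E[N(\zeta)\mid\mathcal F_0]=\text{const}+N\big(\tilde\zeta\,1_{(-\infty,0]}\big),\qquad\tilde\zeta=\zeta+\varphi^\dagger\big(1_{(0,\infty)}\,\rho^\dagger\zeta\big).\tag{10}$$
The function $\tilde\zeta$ is continuous and integrable. The identities $\rho=I\delta_0+\rho*\varphi$ and $(I\delta_0-\psi)*\rho=I\delta_0+\eta$, together with $g(0)=0$, give
$$\tilde\zeta(0)=(\rho^\dagger\zeta)(0)=(\eta^\dagger g)(0).$$

Suppose that $\tilde\zeta_k(0)<0$. Then $\tilde\zeta_k$ is bounded above by a negative constant on some interval $(-\delta,0]$. The childless immigrants of label $k$ in that interval form a Poisson process of positive rate, independent of all other events. So (10) is unbounded below, which is a contradiction.

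Thus $\eta\ge0$ on $(0,\infty)$. Also $\eta(\{0\})=-\psi(\{0\})=0$, which proves the claim. It remains to show that $B=0$. This will force $\eta=0$, and hence $\varphi-\psi=\eta*(I\delta_0-\varphi)=0$.

**Step 3: The generating function of the tail.** Products and functions of vectors are taken coordinatewise. For $x\in\mathbb C^M$ and $L>0$, let $x_L=x1_{(0,L]}$ and
$$\Pi_{m,L}(x)=L^{-1}\mathcal L_m(h^{m\dagger}x_L).$$
By Lemma 7, these functions are holomorphic and uniformly bounded on a fixed neighborhood of zero.

For small real $x$, the exponential martingale of a point process (Brémaud, 1981) gives
$$E_m\Big[\exp\Big(N(\log(1+x_L))-L\,\gamma^m\!\cdot x-N(\varphi^{m\dagger}x_L)\Big)\,\Big|\,\mathcal F_0\Big]=1.$$
The local martingale is a true martingale on $[0,L]$. Indeed, it is dominated by a constant times $e^{N(g)}$ for an integrable $g$ with $0\le g\le(n+2)|x|_\infty$, and Lemma 7 applies.

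When $u_m\ge L$, the variable $N(h^{m\dagger}x_L)$ is $\mathcal F_0$-measurable. Multiplying by its exponential and taking expectations gives
$$\Pi_{m,L}(x)=L^{-1}\mathcal L_m\big(\log(1+x_L)-\psi^{m\dagger}x_L\big)-\gamma^m\!\cdot x.$$
By Step 1, as $m\to\infty$ this converges to the same expression with $\mathcal L$, $\psi$ and $\gamma^\infty$.

Now let $L\to\infty$, and put $v=\log(1+x)-\Psi^\top x$. We have
$$\|\psi^\dagger x_L-(\Psi^\top x)_L\|_1\le2|x|_\infty\sum_{e,k}\int\min(u,L)\,\psi_{ek}(du)=o(L).$$
By Lemma 7, we may therefore replace the argument of $\mathcal L$ by $v_L$. For a fixed finite cluster, $L^{-1}\int(e^{\Gamma_{k,s}(v_L)}-1)\,ds\to e^{\Gamma_{k,0}(v)}-1$, where $v$ is regarded as constant in time. By (5), these quantities are dominated by $M|v|_\infty We^{|v|_\infty W}$. Hence
$$\Pi(x):=\lim_{L\to\infty}\lim_{m\to\infty}\Pi_{m,L}(x)=\gamma\cdot p-\gamma^\infty\!\cdot x,\qquad p_k=Ee^{\Gamma_{k,0}(v)}-1.$$
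This last limit is the usual one for Poisson cluster processes (Bordenave and Torrisi, 2007). Conditioning on the children of the root gives
$$\log(1+p)-\Phi^\top p=\log(1+x)-\Psi^\top x.\tag{11}$$
By Vitali's theorem, applied to each of the two limits, all derivatives at zero converge as well.

**Step 4: Inequalities for the cumulants.** Let $\Sigma$ be the Hessian of $\Pi$ at zero. Put $\tau_e=\sum_k\partial_e^2\partial_k\Pi(0)$, and let $\kappa_l$ be the $l$-th derivative of $t\mapsto\Pi(t\mathbf 1)$ at zero. We claim that $\Sigma$ is positive semidefinite and that
$$\kappa_1\le n^2\varepsilon,\qquad\kappa_2\le8n^4\varepsilon^2,\qquad\kappa_2^2\le\kappa_1\kappa_3,\qquad\tau_e\le48n^7\varepsilon\,\Sigma_{ee}.\tag{12}$$

It suffices to check these statements for $\Pi_{m,L}$ with $m$ large. Let $z^e=h^{m\dagger}1_{\{e\}\times(0,L]}$ and $z=\sum_ez^e$. Then $0\le z\le\varepsilon$ and $\|z\|_1\le L\varepsilon$. Write
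$$\langle\,\cdot\,\rangle=L^{-1}\sum_k\gamma_k^m\int_{\sigma_m}^\infty E_m[\,\cdot\,]\,ds.$$
By (6), the partial derivatives of $\Pi_{m,L}$ at zero are $\langle\Gamma(z^{e_1})\cdots\Gamma(z^{e_l})\rangle$. This gives positive semidefiniteness, and Cauchy–Schwarz gives the third inequality.

Since $\Gamma(z)\le\varepsilon W$, (5) yields $\langle\Gamma(z)^l\rangle\le n\varepsilon^l\max_kE_mW^l$, where the maximum is over root labels. Lemma 7 now gives the first two inequalities.

For the last one, let $J=L^{-1}\|(z^e)^21_{(\sigma_m,\infty)}\|_1$. Keeping only the root of each cluster gives $\langle\Gamma(z^e)^2\rangle\ge J/n$. On the other hand, $\Gamma(z^e)^2\le W\,\Gamma((z^e)^2)$, so
$$\langle\Gamma(z^e)^2\Gamma(z)\rangle\le\varepsilon\,\langle W^2\,\Gamma((z^e)^2)\rangle\le48n^6\varepsilon J.$$
This proves (12).

**Step 5: Exact formulas for the cumulants.** Put $\chi=\log(1+p)-\log(1+x)$ and $w=(1+x)(e^\chi-1)-\chi$. Then $p=x+\chi+w$ and $w=O(|x|^2)$. Equation (11) reads $\chi=\Phi^\top p-\Psi^\top x$, and solving for $\chi$ gives
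$$\chi=B^\top x+(R-I)^\top w,\qquad p=x+B^\top x+R^\top w.$$
So $\Pi(x)$ equals $\Lambda\cdot w$ plus a linear function of $x$. With $b=B^\top x$, the quadratic and cubic parts of $w$ are
$$w_2=xb+\tfrac12b^2,\qquad w_3=(x+b)\chi_2+\tfrac12xb^2+\tfrac16b^3,\qquad\text{where }\chi_2=(R-I)^\top w_2.\tag{13}$$
By Step 2, all these polynomials have nonnegative coefficients. We also record that
$$\Sigma_{ek}=\Lambda_kB_{ek}+\Lambda_eB_{ke}+\sum_l\Lambda_lB_{el}B_{kl},\qquad R-I=\Psi R+B\ge\Psi.\tag{14}$$

**Step 6: Labels with a parent.** Suppose that $e$ has a parent in $\mathcal G$, possibly itself. By (14), $\Sigma$ has nonnegative entries, so $\operatorname{tr}\Sigma\le\kappa_2$. Using (9), (12) and $\Sigma_{el}^2\le\Sigma_{ee}\Sigma_{ll}$, we get
$$\sum_l\Lambda_lB_{el}^2\le\sum_l\frac{\Sigma_{el}^2}{\Lambda_l}\le n\kappa_2\Sigma_{ee}\le\tfrac12\Sigma_{ee}.$$
It follows from (14) that $\Sigma_{ee}\le4\Lambda_eB_{ee}\le4n^2B_{ee}$.

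The polynomial $(\chi_2)_k$ contains the term $(R-I)_{ek}B_{ee}x_e^2$. Keeping only the part $x\chi_2$ of $w_3$, and then using (8), (9) and (14), we get
$$\tau_e\ge2B_{ee}\sum_k(R-I)_{ek}\Lambda_k\ge\frac{B_{ee}}{n^2}.$$
But (12) gives $\tau_e\le192n^9\varepsilon B_{ee}=0.96\,B_{ee}/n^2$. Hence $B_{ee}=0$ and $\Sigma_{ee}=0$. Since $\Sigma$ is positive semidefinite, its row $e$ vanishes. By (14), both row $e$ and column $e$ of $B$ vanish.

**Step 7: Labels without parents.** Take $x=\mathbf 1$ and let $d=\sum_{e,k}B_{ek}=\sum_kb_k$. By (9) and (14), $\kappa_2\ge2d/n$. In particular, $d\le1$ by (12).

By Step 6, $b$ and $w_2$ are supported on labels without parents. For such a label the row of $\Psi$ is zero, so the corresponding rows of $R-I$ and $B$ agree. Thus $\chi_2=B^\top w_2$, and the entries of $\chi_2$ sum to at most $d\max_k(w_2)_k\le\frac32d^2$. Now (13) gives
$$\kappa_3=6\,\Lambda\cdot w_3\le n^2(18+3+1)d^2=22n^2d^2.$$
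Combining this with (12), we obtain
$$\frac{4d^2}{n^2}\le\kappa_2^2\le\kappa_1\kappa_3\le22n^4\varepsilon\,d^2.$$
Since $22n^6\varepsilon<4$, this forces $d=0$. Hence $B=0$, as required. ■

### A.5 Proof of Theorem 4

**Proof** We first record a deterministic consequence of Theorem 3.

*Claim.* Suppose that $T_m\to\infty$, that the $\theta_m$ have bounded order, and that $\|y_{T_m}(\theta_m)-y_{T_m}(\theta^\star)\|\to0$. Then $\mathcal G(\theta_m)=\mathcal G^\star$ eventually, and $\int_0^x\varphi^m\to\int_0^x\varphi^\star$ for all finite $x$.

For any model, $E_\theta Y_j(t)$ is the mean of $e^{-N(f_j)}$ under $(\gamma,\varphi,\sigma-t)$. By (6), it is nonincreasing in $t$ and converges to its stationary value. So $E_{\theta^\star}\bar Y_{1j}$ and $E_{\theta^\star}\bar Y_{2j}$ both converge to the stationary value for $(\gamma^\star,\varphi^\star)$. By hypothesis, so do $E_{\theta_m}\bar Y_{1j}$ and $E_{\theta_m}\bar Y_{2j}$. With $q_m=\lfloor T_m/4\rfloor$, monotonicity gives
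$$E_{\theta_m}\bar Y_{2j}\le E_{\theta_m}Y_j(2q_m)\le E_{\theta_m}\bar Y_{1j}.$$
Theorem 3 therefore applies to the models $(\gamma^m,\varphi^m,\sigma_m-2q_m)$, and the claim follows.

Let $D_T=q\|\bar Y-y_T(\theta^\star)\|^2$, and fix $K,K'>0$. On the event $\{D_T\le Ka_T\}$, Lemma 2 and $a_T\ge1$ give
$$S_T(\mathcal G^\star)\le2Ka_T+2C+Ca_T\le(2K+3C)a_T.\tag{15}$$
By the claim, there is $\delta>0$ such that, for all large $T$, every model of order at most $K'$ with a wrong graph satisfies $\|y_T(\theta)-y_T(\theta^\star)\|\ge\delta$. So on the same event, every $\mathcal G\ne\mathcal G^\star$ satisfies
$$S_T(\mathcal G)\ge\min\Big\{K'a_T,\ \big(\delta\sqrt q-\sqrt{Ka_T}\big)_+^2\Big\}=K'a_T\tag{16}$$
once $T$ exceeds a deterministic threshold. Here we used $a_T=o(T)$.

The variable $D_T$ depends on $T$ only through $q$. Lemma 1 gives $P(D_T>2c^{-1}\log q)\le2q^{-2}$. By the Borel–Cantelli lemma, almost surely $D_T\le2c^{-1}a_T$ for all large $T$. Since $K'$ is arbitrary, (15) and (16) prove (i).

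Taking $K'>2K+3C$ shows that, for large $T$,
$$P(\widehat{\mathcal G}_T\ne\mathcal G^\star)\le P(D_T>Ka_T)\le2e^{-cKa_T}.$$
Since $K$ is arbitrary, this proves (ii).

Finally, by (i), the fitted models $\widehat\theta_T$ almost surely have bounded order for large $T$ and satisfy $\|y_T(\widehat\theta_T)-y_T(\theta^\star)\|^2=O(a_T/q)$. The claim gives (iii). ■

### A.6 Proof of Proposition 5

**Proof** Form $\theta_\alpha$ from $\theta^\star$ by placing the kernel $\alpha e^{-z}$ on a missing edge $k\to e$. Assumption 1 holds for small $\alpha>0$. Let $\lambda^\alpha_e$ and $\lambda^\star_e$ be the two intensities, evaluated on the same path. By the likelihood formula for point processes (Brémaud, 1981), the relative entropy of the two laws on $(0,T]$ is
$$E_{\theta_\alpha}\int_0^T\Big(\lambda_e^\alpha\log\frac{\lambda_e^\alpha}{\lambda_e^\star}-\lambda_e^\alpha+\lambda_e^\star\Big)dt\le E_{\theta_\alpha}\int_0^T\frac{(\lambda_e^\alpha-\lambda_e^\star)^2}{\gamma^\star_e}\,dt\le C_4\alpha^2T.$$
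By Lemma 7, $C_4$ does not depend on small $\alpha$.

Let $F_T=\{\widetilde{\mathcal G}_T\ne\mathcal G^\star\}$. Consistency gives $P_{\theta_\alpha}(F_T)\to1$. The data-processing inequality gives
$$P_{\theta_\alpha}(F_T)\log\frac1{P_{\theta^\star}(F_T)}\le C_4\alpha^2T+\log2.$$
Divide by $T$, let $T\to\infty$, and then let $\alpha\to0$. ■

### A.7 Proof of Proposition 6

**Proof** Label 1 contributes equally to both scores, and the penalties are $O(\log T)$. So we compare the log-likelihoods for label 2. Let $\Lambda=E\lambda_2\in[1,2]$ and $\ell_0=\Lambda\log\Lambda-\Lambda$. Omitting the history before time zero changes each fitted intensity by an exponentially decaying term, which does not affect the limits below.

Under $\mathcal G^\star$, the fitted intensity is $\gamma+\alpha X_\beta$, where $X_\beta(t)=\int_{s<t}e^{-\beta(t-s)}dN_1(s)$. Since $\log x\le\log\Lambda-1+x/\Lambda$, its log-likelihood is at most
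$$(\log\Lambda-1)\,N_2((0,T])+\int_0^T(\gamma+\alpha X_\beta)\,(\Lambda^{-1}dN_2-dt).$$
The ergodic averages of $X_\beta\,dN_2$ and $X_\beta\,dt$ converge uniformly in $\beta\in[1/K,K]$, because they are monotone in $\beta$ and have continuous limits. Also $\operatorname{Cov}(\lambda_2,X_\beta)=\int\varphi_{21}(z)e^{-\beta z}dz$. Hence the maximized log-likelihood, divided by $T$, has limit superior at most
$$\ell_0+K\int_0^\infty\varphi_{21}(z)e^{-z/K}dz.$$
This tends to $\ell_0$ as $\mu\to\infty$.

Under $\mathcal G'$, consider the admissible intensity $\Lambda+a(X-\Lambda)$, where $0<a\le\frac12$ and $X(t)=\int_{s<t}e^{-(t-s)}dN_2(s)$. We have $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$. So the log-likelihood of this intensity, divided by $T$, has limit at least
$$\ell_0+\frac a\Lambda\operatorname{Cov}(\lambda_2,X)-\frac{a^2}{\Lambda^2}E[\lambda_2(X-\Lambda)^2].$$
Here
$$\operatorname{Cov}(\lambda_2,X)=\int_0^\infty\!\!\int_0^\infty e^{-u}\varphi_{21}(z)\varphi_{21}(z+u)\,dz\,du,$$
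which for $\mu\ge0$ is at least its positive value at $\mu=0$. By Lemma 7, $E[\lambda_2(X-\Lambda)^2]$ is bounded uniformly in $\mu$. A small fixed $a$ therefore gives a limit of at least $\ell_0+c_5$, with $c_5>0$ independent of $\mu$. Taking $\mu$ large completes the proof. ■
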